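\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_{\alpha}}
\newcommand{\agg}{\vartheta}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\dist}{\operatorname{dist}}

\title{Fair Decision-making Over Time in $L/\epsilon$ Periods:\\ A Proof by Systematic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeating a decision allows its burdens to be shared among stakeholders. The main theorem of Lodi, Sankaranarayanan and Wang states that, for an $L$-Lipschitz objective, any lottery over decisions can be replaced by a schedule of $T\ge\lceil L/\epsilon\rceil$ periods whose unfairness is larger by at most $\epsilon$. We give a simpler proof. The schedule is written down directly by classical systematic sampling, and one identity bounds its error. No correction step, case distinction or reformulation is needed. The Lipschitz condition is taken in the maximum norm, which is the quantity that the original proof estimates. If distributions with different supports are instead placed at infinite distance, as in a definition of the original paper, the statement is false. We give a counterexample and a corrected horizon for that convention.
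\end{abstract}

\section{Introduction}

A decision that affects several stakeholders usually favors some of them. When the decision is taken many times, a planner can compensate by alternating among several acceptable options. It is often easier to decide what share of the time each option deserves than to choose an option for every period. Those shares must then be realized in a whole number of periods.

\paragraph{Fairness over time}
\citet{LSW} study this task when each stakeholder combines the utilities of different periods through a general aggregation function. Their \emph{probabilistic relaxation} optimizes over the shares. Their main result, Theorem~4.4, converts a relaxed solution into a schedule of any length $T\ge\lceil L/\epsilon\rceil$ at a loss of at most $\epsilon$, where $L$ is a Lipschitz constant of the objective. All our references to that paper concern the version of December 2022.

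Their proof, the only one we know for this theorem, rounds each desired number of periods down. It then counts the periods left over, gives them to an initial group of decisions, and bounds the error separately inside and outside that group. The outcome is a solution of an intermediate integer program, which their Theorem~3.3 converts into a schedule.

\paragraph{Contributions}
We replace these steps with one rule. \emph{Cut $(0,T]$ into intervals whose lengths are proportional to the shares, and in period $t$ take the decision whose interval contains $t$.} Every period receives exactly one decision, and the number of integers in an interval differs from its length by less than one. The Lipschitz inequality then gives the theorem, with the same horizon and for all aggregation and unfairness functions. The proof invokes no earlier result.

We also settle the meaning of the Lipschitz assumption. The original proof measures the largest difference between probability masses, and so do we. The original definition of distance has an additional clause, which makes the distance infinite when supports differ. We show that the theorem fails if this clause is applied literally, and we give a horizon that is valid in that case.

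\paragraph{Literature Review}
\citet{LOPS} formulate fairness over time for averaged utilities and describe a schedule by the number of times it uses each decision. \citet{BRL} study long sequences of actions that favor the worst-off stakeholders, using linear programming. \citet{LNT} turn a convex combination of matchings into a sequence of matchings with an additive guarantee.

The rounding rule that we use is not ours. It is the systematic sampling of \citet{Madow}, with the random start replaced by a fixed one. \citet{Grimmett} uses the same intervals to apportion seats within quota; see also the account of \citet{GPP}. The rule can equally be described as evaluating a quantile function on a regular grid, a standard way to approximate a distribution by equal point masses \citep{BJ}. The rounding in \citet{LSW} belongs to the other classical family, which rounds down and then distributes the remainder, as in Hamilton's method and in \citet{BG}. Our contribution is to use systematic sampling as the entire construction for this theorem, and to clarify its hypothesis.

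\paragraph{Paper Organization}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:relax} gives the schedule and the theorem, and then examines the Lipschitz assumption. Section~\ref{sec:disc} discusses the result. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setting}\label{sec:setting}

The model is that of \citet{LSW}. Let $\X$ be the set of decisions that are feasible and efficient enough to be used. We assume nothing about its structure. A decision $x\in\X$ gives stakeholder $i\in[n]$ the utility $u_i(x)\in\R$, whatever the period.

\begin{definition}[Unfairness Function]
An \emph{unfairness function} is a symmetric function $\phi:\R^n\to\R_{\ge0}$ that vanishes exactly on the vectors whose coordinates are all equal.
\end{definition}

\begin{definition}[Aggregation Function]
An \emph{aggregation function} $\agg$ assigns a real number to each nonempty finite sequence of reals. Its value does not change when the sequence is permuted or concatenated with copies of itself.
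\end{definition}

A \emph{schedule} is a sequence $x^{(1)},\dots,x^{(T)}$ of decisions. The fairness-over-time problem with horizon $T$ is
\begin{equation}\label{eq:FOT}
\min_{x^{(1)},\dots,x^{(T)}\in\X}\ \phi(y_1,\dots,y_n),
\qquad\text{where}\quad
y_i=\agg\bigl(u_i(x^{(1)}),\dots,u_i(x^{(T)})\bigr).
\end{equation}

The main theorem is stated for an aggregation function given in distributional form. We write $\delta_w$ for the unit mass at $w$.

\begin{definition}[Distributional Aggregation Function and Real Extension]
A \emph{distributional aggregation function} for $\agg$ is a function $\tilde\agg$ on the finitely supported distributions with rational masses such that, for every sequence $w_1,\dots,w_T$,
\begin{equation}\label{eq:dagg}
\agg(w_1,\dots,w_T)=\tilde\agg\Bigl(\frac1T\sum_{t=1}^T\delta_{w_t}\Bigr).
\end{equation}
Its \emph{real extension} $\hat\agg$ agrees with $\tilde\agg$ on these distributions. At any other finitely supported distribution, it is the lower limit of $\tilde\agg$ along rational distributions with the same support.
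\end{definition}

The proof of the theorem uses only \eqref{eq:dagg} and the fact that $\hat\agg$ extends $\tilde\agg$.

\section{The Probabilistic Relaxation}\label{sec:relax}

Let $\Delta_k$ be the set of probability vectors in $\R^k$. Given decisions $x^1,\dots,x^k\in\X$ and $q\in\Delta_k$, put
\begin{equation}\label{eq:F}
q^i:=\sum_{j=1}^k q_j\,\delta_{u_i(x^j)},
\qquad
F(q):=\phi\bigl(\hat\agg(q^1),\dots,\hat\agg(q^n)\bigr).
\end{equation}
Thus $q^i$ is the distribution of the utility of stakeholder $i$ under the lottery $q$. A \emph{solution to the probabilistic relaxation} consists of such decisions and a vector $p\in\Delta_k$. Its objective value is $\hat\phi:=F(p)$. The solution need not be optimal or rational. We discard the decisions of weight zero, so that every $p_j$ is positive.

\subsection{From a relaxed solution to a schedule}

\begin{definition}[Systematic Schedule]\label{def:sched}
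Let $s_0:=0$ and $s_j:=T(p_1+\dots+p_j)$ for $j\in[k]$. The \emph{systematic schedule} of length $T$ is
\[
x^{(t)}:=x^j\quad\text{whenever}\quad s_{j-1}<t\le s_j .
\]
\end{definition}

The following is the main theorem of \citet{LSW}, with the schedule made explicit.

\begin{theorem}\label{thm:main}
Consider a solution to the probabilistic relaxation with weights $p$ and objective value $\hat\phi$. Suppose that
\begin{equation}\label{eq:lip}
|F(q)-F(p)|\le L\,\|q-p\|_\infty\qquad\text{for all }q\in\Delta_k .
\end{equation}
Then, for every $\epsilon>0$ and every positive integer $T\ge\lceil L/\epsilon\rceil$, the systematic schedule is feasible for \eqref{eq:FOT} and has objective value at most $\hat\phi+\epsilon$. It is computed, as a list of at most $k$ blocks of consecutive periods, with $O(k)$ arithmetic and floor operations. For rational $p$, this takes time polynomial in the encoding length of $p$ and in $\log T$.
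\end{theorem}

Appendix~\ref{app:main} contains the proof. Listing the periods one at a time takes $O(T)$ further steps.

\begin{remark}[Irrational weights]\label{rem:irr}
Exact arithmetic on irrational numbers can be avoided. It is enough to know each $p_j$ to $O(\log(kT))$ binary places, and the guarantee is unchanged. Appendix~\ref{app:irr} gives the details.
\end{remark}

\subsection{The Lipschitz assumption}\label{sec:lip}

We first check that \eqref{eq:lip} is the assumption used in the original proof. Constraint~(3.1e) of \citet{LSW} requires $p^i(u_i(x^j))=p_j$ for all $i$ and $j$. Since $p^i$ and $p$ both have total mass one and every $p_j$ is positive, the utilities $u_i(x^1),\dots,u_i(x^k)$ are then distinct for each $i$. Consequently,
\begin{equation}\label{eq:same}
\max_{i\in[n]}\ \max_{v\in\R}\ |q^i(v)-p^i(v)|=\|q-p\|_\infty
\qquad\text{for all }q\in\Delta_k .
\end{equation}
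The original proof, in Appendix~B.4 of that paper, bounds the left-hand side by $1/T$ and multiplies it by $L$. Hence Theorem~\ref{thm:main} has the same assumption and the same constant. In the form \eqref{eq:lip}, it also permits equal utilities.

Definition~4.1 of \citet{LSW}, however, sets $\dist(\mu,\nu)=\max_v|\mu(v)-\nu(v)|$ only when $\mu$ and $\nu$ have the same support, and sets $\dist(\mu,\nu)=\infty$ otherwise. The original proof uses the finite formula throughout, although rounding may leave a decision with no period. The next example shows that no proof can accommodate the infinite clause.

\begin{example}\label{ex:false}
Let $n\ge2$, let $\X=\{x^1,\dots,x^n\}$, and let $u_i(x^j)\in\{0,\dots,n-1\}$ be the residue of $i-j$ modulo $n$. The uniform vector $p$ satisfies constraint~(3.1e). It gives all stakeholders the same utility distribution, so $\hat\phi=0$.

Take $\agg=\min$ and $\phi(y)=\max_iy_i-\min_iy_i$. The objective depends only on the supports of the utility distributions. It is therefore $L$-Lipschitz with respect to $\dist$ for every $L>0$. Now consider any schedule with $T<n$. It uses some decision $x^j$ and omits some decision $x^{j'}$. Then $y_j=0$ and $y_{j'}\ge1$, so its unfairness is at least $1$.

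With $L=\epsilon=1/2$, the literal statement would promise unfairness at most $1/2$ for every $T\ge1$. Since $n$ is arbitrary, no horizon depending only on $L$ and $\epsilon$ can be valid under this convention.
\end{example}

By \eqref{eq:same}, Lipschitz continuity with respect to $\dist$ gives \eqref{eq:lip} for the vectors $q$ whose coordinates are all positive. This suffices once the horizon is long enough to use every decision.

\begin{proposition}\label{prop:support}
Suppose that \eqref{eq:lip} holds for all $q\in\Delta_k$ with positive coordinates. Then a schedule of length $T$ with objective value at most $\hat\phi+\epsilon$ can be constructed within the time bounds of Theorem~\ref{thm:main}, provided that
\[
\text{\textup{(a)}}\quad T\ge\max\Bigl\{\frac L\epsilon,\ \frac1{\min_jp_j}\Bigr\}
\qquad\text{or}\qquad
\text{\textup{(b)}}\quad T\ge k\max\Bigl\{\frac L\epsilon,\ 1\Bigr\}.
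\]
\end{proposition}

Appendix~\ref{app:support} contains the proof. Finally, the same instance shows that the horizon in Theorem~\ref{thm:main} has the best possible constant.

\begin{example}[Continuation of Example~\ref{ex:false}]
Let $\agg$ be the fraction of periods with utility zero, and let $\phi(y)=\max_iy_i-\frac1n\sum_iy_i$. Then $F(q)=\max_jq_j-1/n$, so \eqref{eq:lip} holds with $L=1$. If $T=mn+1$, every schedule uses some decision at least $m+1$ times. Its unfairness is thus at least
\[
\frac{m+1}{T}-\frac1n=\Bigl(1-\frac1n\Bigr)\frac LT .
\]
Hence the loss $L/T$ cannot be replaced by $cL/T$ for any absolute constant $c<1$.
\end{example}

\section{Discussion}\label{sec:disc}

Both proofs end with the same Lipschitz inequality, and they differ in everything that comes before it. Rounding the shares separately loses their total, which must then be restored. Rounding their partial sums preserves the total automatically, and the rounded sums are exactly the periods after which the schedule changes decision. This removes the correction step, its two cases, and the passage through an integer program. The original proof is already short, so the saving is modest in length, but what remains is one definition and one identity.

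The construction also covers the exact case behind Theorem~4.2 of \citet{LSW}. If every $Tp_j$ is an integer, the systematic schedule uses $x^j$ exactly $Tp_j$ times. It then attains $\hat\phi$ without any continuity assumption.

\paragraph{Limitations and future work}
Like the original theorem, Theorem~\ref{thm:main} starts from a given relaxed solution and controls unfairness only at the end of the horizon. The systematic schedule runs in blocks, so its initial segments may be very unfair. Guarantees at intermediate times require the decisions to be interleaved, for which the house-monotone methods of \citet{GPP} are natural candidates.

\appendix
\section{Proofs in Section~\ref{sec:relax}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The intervals $(s_{j-1},s_j]$ partition $(0,T]$, so each period receives exactly one decision of $\X$. Decision $x^j$ occupies the periods $\floor{s_{j-1}}+1,\dots,\floor{s_j}$. Let $q_j$ be its share of the $T$ periods. Writing $\{s\}\in[0,1)$ for the fractional part of $s$, we have
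\begin{equation}\label{eq:key}
T(q_j-p_j)=\bigl(\floor{s_j}-\floor{s_{j-1}}\bigr)-(s_j-s_{j-1})=\{s_{j-1}\}-\{s_j\}\in(-1,1).
\end{equation}
The utilities of stakeholder $i$ have empirical distribution $q^i$. By \eqref{eq:dagg}, the objective value of the schedule is therefore $F(q)$, and \eqref{eq:lip} gives
\[
F(q)\le F(p)+L/T\le\hat\phi+\epsilon .
\]
The blocks are determined by the $k$ numbers $\floor{s_j}$, which take $O(k)$ operations to compute. For rational $p$, the product of the denominators of the $p_j$ is a common denominator of the $s_j$, so all numbers involved have polynomial length.
\end{proof}

\subsection{Proof of Remark~\ref{rem:irr}}\label{app:irr}

\begin{proof}
Let $M:=2k+1$. Approximate $Tp_j$ to within $1/(2M)$ and round the result to the nearest multiple $\ell_j$ of $1/M$. Then $\ell_j\ge0$ and $|\ell_j-Tp_j|\le1/M$. Apply the rule of Definition~\ref{def:sched} with $s_j:=\frac12+\ell_1+\dots+\ell_j$ for $0\le j\le k$. Since $k/M<1/2$, we have $T<s_k<T+1$, so the integers in $(s_0,s_k]$ are again $1,\dots,T$.

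As in \eqref{eq:key}, $|Tq_j-\ell_j|<1$. This difference is a multiple of $1/M$, so it is at most $1-1/M$. Thus $|Tq_j-Tp_j|\le1$, and \eqref{eq:lip} again gives $F(q)\le\hat\phi+L/T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:support}}\label{app:support}

\begin{proof}
Under (a), identity \eqref{eq:key} gives $q_j>p_j-1/T\ge0$. Hence \eqref{eq:lip} holds at $q$, and the proof of Theorem~\ref{thm:main} applies unchanged.

Under (b), the case $k=1$ is trivial, so let $k\ge2$. Use each decision once, and fill the remaining $T-k$ periods with the systematic schedule of that length, which may be empty. If this second part uses $x^j$ exactly $N_j$ times, the overall share is $q_j=(1+N_j)/T>0$. By \eqref{eq:key} with $T-k$ in place of $T$,
\[
T(q_j-p_j)=(1-kp_j)+\bigl(N_j-(T-k)p_j\bigr)\in(-k,2).
\]
Therefore $\|q-p\|_\infty\le k/T$, and the objective value is $F(q)\le\hat\phi+kL/T\le\hat\phi+\epsilon$.
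\end{proof}

\end{document}
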